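\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\title{Reservation Values for Search with Referee Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How should a researcher order their submissions when every rejection is both bad news and useful advice? I study the search model of Luo (2024) without submission costs, and with no assumption on how journals' payoffs, acceptance rates and feedback rates are related. Call the prior \emph{optimistic} if the odds that the paper is of high quality are at least every journal's ratio of feedback hazard to acceptance hazard. With an optimistic prior and divisible submissions, the problem has an exact index solution: each journal receives a possibly random reservation value, and these values can be found by concave programming. With an optimistic prior and indivisible submissions, following the same index earns in expectation at least $(1-\delta)^3$ of the optimum, for any number of journals, where $\delta$ is the largest acceptance or feedback probability. Earning $1-\delta^4$ of the optimum is strongly NP-hard. For any interior prior, optimal divisible search has at most one warm-up phase followed by one descent, and the program captures at least half of its value. The optimism threshold and the factor one half are both sharp for the program.
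\end{abstract}

\noindent\textbf{Keywords}: Sequential Search. Correlated Bandits. Index Policies. Paper Submission.

\noindent\textbf{JEL Codes}: C44, C61, D83.

\newpage
\section{Introduction}

Suppose a researcher holds a manuscript of unknown quality and a list of journals, each of which will consider it once. An acceptance ends the search. A rejection suggests that the paper is flawed, but it comes with reports which may remove the flaw. A modest journal with careful referees is therefore a good place to be rejected and a poor place to be accepted. Where on the list should it go?

\citet{luo} introduced this problem and gave conditions under which the researcher should work down from the best journal. With feedback, his main theorem needs better journals to be more selective and more helpful, payoffs to at least double from each journal to the next better one, and beliefs to stay high after every history. These conditions largely remove the conflict between payoff and feedback. When the conflict is present, working from the top can earn an arbitrarily small fraction of the optimum, and the researcher may have to move back and forth many times between journals they want and journals they learn from (Example \ref{ex}). Luo shows that no prior-free index exists, and considers an interpretable index unlikely once the characteristics of journals are not aligned.

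I show that there is an index, provided it is measured against prices that depend on the whole environment. Like Luo's main theorem on feedback, all the results assume that submission is free. Let $u_i$ be the payoff from journal $i$, and let $r_i$ be the rate at which it repairs bad papers divided by the rate at which it accepts good ones. The prior is \emph{optimistic} if the odds of high quality are at least every $r_i$. This restricts the initial belief only.

I first let the researcher divide each submission into small pieces. Under an optimistic prior, Theorem \ref{thm:index} characterizes the optimal plans exactly. There are two nondecreasing functions $H$ and $G$, common to all journals, such that journals are used in decreasing order of \emph{reservation values}
\begin{equation}\label{eq:intro}
z_i\in\operatorname*{arg\,max}_{w\ge0}\ \big\{(u_i-w)H(w)+r_iG(w)\big\}.
\end{equation}
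Here $w$ is what the rest of the list is worth to a good paper. The first term is the gain from being accepted at journal $i$ instead of continuing, and the second is the value of its reports. A journal may be split among several maximizers, and journals that share a reservation value may be interleaved. Theorem \ref{thm:concave} shows that the reservation values, including the splitting weights, solve a static program which is concave once one scalar is fixed.

I then return to indivisible submissions. Let $\delta$ be the largest acceptance or feedback probability. Under an optimistic prior, drawing each journal's reservation value and sorting earns at least $(1-\delta)^3$ of the optimum in expectation (Theorem \ref{thm:round}). The bound does not depend on the number of journals or on their payoffs. Unless $\mathrm P=\mathrm{NP}$, an efficient rule must lose some power of $\delta$: finding an order that earns $1-\delta^4$ of the optimum is strongly NP-hard, even with an optimistic prior and small $\delta$ (Theorem \ref{thm:hard}). For an optimistic researcher, then, the computational difficulty of the problem comes from indivisibility.

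For pessimistic priors my results are less complete. In any optimal divisible plan the continuation value of a good paper is single-peaked, so there is at most one warm-up phase. The static program captures at least half of the divisible optimum. This factor is tight, and the program can fail to be exact as soon as optimism fails.

Methodologically, the main step is to record each submission by the continuation value at which it is made, in place of its date. The value of a good paper does not depend on beliefs, so its law of motion becomes a linear constraint in these coordinates, and diminishing returns to feedback make the objective concave. The argument never uses the dimension of the belief. It therefore also covers papers which differ, unobservably, in how easily they can be repaired. The same structure describes a job candidate who improves with each failed interview and must take the first offer.

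Section \ref{sec:model} sets out the model and an example. Section \ref{sec:results} contains the results, and Section \ref{sec:conclusion} concludes. The Appendix has the computational lemmas and the remaining proofs.

\subsection{Related Literature}

The closest paper is \citet{luo}, from which I take the model and the question. \citet{oster} studied the order of journal submissions with fixed acceptance probabilities. Reservation values and indices for independent alternatives are due to \citet{weitzman} and \citet{gittins}. \citet{chade} study simultaneous applications, and \citet{ali} correlate the decisions through a common score. \citet{lehrer} and \citet{wu} are recent studies of search with learning about a common unknown. Here the searcher's own actions also change that unknown.

For restless bandits, \citet{whittle} derives an index from a relaxation, and \citet{weber} show that it is asymptotically optimal under a stability condition, but not always. Their arms have separate states, whereas all journals act on one hidden state.

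Luo's problem amounts to ordering a product of triangular $3\times3$ matrices. \citet{kawase} solve the ordering problem for increasing linear functions. \citet{kubo} extend the solution to triangular $2\times2$ matrices with nonnegative determinants, where they also relate local and global optimality. They prove strong NP-hardness for general nonnegative triangular $3\times3$ matrices. Theorem \ref{thm:hard} establishes hardness within the much smaller family that describes journals.

Three of my tools are standard. The necessary condition in Theorem \ref{thm:index} is a form of the maximum principle \citep{pontryagin}. Replacing a trajectory by an occupation measure is a familiar way to linearize a control problem \citep{vinter}. Drawing independent dates from a fractional schedule and sorting them is a rounding method from machine scheduling \citep{schulz}. What is specific to this model is that the occupation measure of one scalar, the continuation value, loses nothing under optimism and at most a factor of two otherwise. The pooling of high-payoff with high-feedback journals resembles the pooling of oppositely ranked prospects in \citet{rayo}.

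\section{Model}\label{sec:model}

A researcher has one paper and $I$ journals, each of which can be tried once. The paper is \emph{high} quality with prior probability $\mu\in(0,1)$ and \emph{low} quality otherwise. Quality is never observed. Journal $i$ accepts a high paper with probability $a_i\in(0,1)$, which ends the search with payoff $u_i\ge0$. It always rejects a low paper, and its reports then \emph{repair} the paper, making it high, with probability $q_i\in[0,1)$. High papers stay high, submission is free, and an unpublished paper is worth zero. Since search continues only after a rejection, a strategy is an order $\tau$ of the journals. Let $\U(\tau)$ be its expected payoff and $\U^*=\max_\tau\U(\tau)$. Write
\[
\alpha_i=-\log(1-a_i),\qquad \lambda_i=-\log(1-q_i),\qquad r_i=\lambda_i/\alpha_i,
\]
and let $\bar u=\max_iu_i$ and $\delta=\max_i\max\{a_i,q_i\}$.

I allow one generalization. A low paper has an unobserved \emph{fixability} $\xi\in[0,1]$, drawn once from a known distribution with positive mean, and journal $i$ repairs it with probability $1-e^{-\xi\lambda_i}$. Luo's model is the case $\xi\equiv1$. The probability that the paper was high initially or has been repaired by journals whose $\lambda_i$ sum to $Q$ is
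\[
F(Q)=1-(1-\mu)\,\E\big[e^{-\xi Q}\big].
\]
Thus $F(0)=\mu$, $F'>0$ and $F''<0$.

\begin{definition}
The \underline{degree of optimism} $\theta$ is the largest number in $(0,1]$ such that $\theta\, r_iF'(0)\le\mu$ for all $i$. The prior is \underline{optimistic} if $\theta=1$.
\end{definition}

When $\xi\equiv1$, optimism says that $\mu/(1-\mu)\ge\max_ir_i$. Luo's weak feedback condition is the same inequality with $q_i/a_i$ in place of $r_i$, imposed after every history.\footnote{The prior matters even for two journals with the same $(a,q)$. Trying journal 1 first rather than second gains $a(u_1-u_2)\big(a\mu-q(1-\mu)\big)$. Proposition 1 in the February 2024 version of \citet{luo} therefore needs a restriction on the prior. My proofs do not rely on the results of that paper.} Optimism does not make feedback unimportant.

\begin{example}\label{ex}
Let $\xi\equiv1$. There are $m$ \emph{target} journals with $(u_i,a_i,q_i)=(1,a,0)$ and $m$ \emph{practice} journals with $(u_i,a_i,q_i)=(0,a,\mu a)$. The prior is optimistic, because $-\log(1-\mu a)\le-\mu\log(1-a)$. The probability of holding an unpublished high paper never exceeds $\mu$, so an order that tries the targets consecutively earns at most $\mu$. Now alternate between the two kinds, starting with a target. As $m\to\infty$ every low paper is eventually repaired, and its next submission is to a target. The payoff tends to $a/(1-(1-a)^2)>1/2$, however small $\mu$ and $a$ are.
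\end{example}

In the \emph{divisible} problem each journal offers one unit of time, which can be spent in any number of pieces. While journal $i$ holds the paper, acceptance of a high paper arrives at rate $\alpha_i$ and repair of a low paper arrives at rate $\xi\lambda_i$.

\begin{definition}
A \underline{plan} is a measurable $x:[0,I]\to\mathbb R^I_+$ with $\sum_ix_i(t)=1$ for all $t$ and $\int_0^Ix_i(t)\,dt=1$ for all $i$. Journal $i$ is \underline{in use} at $t$ if $x_i(t)>0$.
\end{definition}

Given a plan, let $A_t=\int_0^t\sum_i\alpha_ix_i$, $Q_t=\int_0^t\sum_i\lambda_ix_i$ and $\ell_t=F'(Q_t)$. Let $h_t$ be the probability that the paper is high and unpublished at $t$, and let $W_t$ be the continuation value of such a paper. Then
\begin{align}
\dot h&=\sum_ix_i\alpha_i(r_i\ell-h),& h_t&=\mu e^{-A_t}+\int_0^te^{A_s-A_t}\ell_s\dot Q_s\,ds,\label{eq:h}\\
-\dot W&=\sum_ix_i\alpha_i(u_i-W),& W_t&=\int_t^Ie^{A_t-A_s}\sum_ix_i(s)\alpha_iu_i\,ds.\label{eq:W}
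\end{align}
In particular $h>0$, $W\ge0$, $W_I=0$, and $e^{-A}W$ is nonincreasing. The value of the plan is
\begin{equation}\label{eq:V}
V(x)=\int_0^Ih\sum_ix_i\alpha_iu_i\,dt=\mu W_0+\int_0^IW\ell\,\dot Q\,dt=-\int_0^IF(Q)\,\dot W\,dt,
\end{equation}
where the equalities follow by differentiating $hW$ and $F(Q)W$. Let $V^*=\sup_xV(x)$. All these paths are Lipschitz. Statements about their derivatives, or about the journals in use, hold for almost every $t$. I will often use the substitution rule $\int_s^tf(W)\dot W=\int_{W_s}^{W_t}f$ for bounded Borel $f$.

Let $M(w)=\int_0^I\one\{W_t>w\}\dot Q_t\,dt$ be the feedback collected while the continuation value exceeds $w$.

\begin{lemma}[Level Lemma]\label{lem:level}
An optimal plan exists. Every plan satisfies
\begin{equation}\label{eq:level}
V(x)\le\mu W_0+\int_0^\infty\big[F(M(w))-\mu\big]\,dw,
\end{equation}
with equality if $W$ is nonincreasing. If the prior is optimistic, then $h\le\mu$ under every plan.
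\end{lemma}

\begin{proof}
The set of plans is weak-$*$ sequentially compact. Along a convergent sequence $A$, $Q$ and $W$ converge uniformly, so $V$ converges by the middle expression in \eqref{eq:V}. This gives existence.

Fix $w$ and put $N_t=\int_0^t\one\{W>w\}\dot Q\le Q_t$. Since $F'$ is decreasing,
\[
\int_0^I\one\{W>w\}F'(Q)\dot Q\,dt\le\int_0^IF'(N)\dot N\,dt=F(M(w))-\mu,
\]
with equality if $\{W>w\}$ is an initial interval. Integrating over $w\ge0$ gives \eqref{eq:level}. Finally, optimism and \eqref{eq:h} give $\dot h\le\dot A(\mu-h)$, so $h\le\mu$.
\end{proof}

\section{Conditions for Indexability}\label{sec:results}

\subsection{The Divisible Case}

What does a little more time at journal $i$ at date $t$ add to a plan? It publishes some high papers, which receive $u_i$ in place of $W_t$. It also adds to the stock of feedback at every later date, and by \eqref{eq:V} a unit of such feedback is worth
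\[
g_t=-\int_t^I\ell_s\dot W_s\,ds.
\]
Per unit of acceptance hazard, the two effects sum to the \emph{score}
\[
\phi_i(t)=h_t(u_i-W_t)+r_ig_t.
\]

\begin{definition}
Journal $i$ is \underline{tight} at $t$ if $\phi_i(t)=\Phi_i:=\max_s\phi_i(s)$. A plan is \underline{balanced} if at almost every $t$ all journals in use are tight.
\end{definition}

\begin{lemma}\label{lem:foc}
Every optimal plan is balanced.
\end{lemma}

The proof is in Appendix I. Balance only rules out gains from moving a small piece of one journal. Under optimism, it rules out every other gain as well.

\begin{theorem}[Divisible Indexability]\label{thm:index}
In the divisible problem:
\begin{enumerate}
\item For any prior and any balanced plan, there is a date $t^*\in[0,I]$ such that $W$ is nondecreasing on $[0,t^*]$ and nonincreasing on $[t^*,I]$.
\item If the prior is optimistic, a plan is optimal if and only if it is balanced, and then $W$ is nonincreasing.
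\item If the prior is optimistic and $x$ is optimal, there are a nondecreasing $H:\mathbb R_+\to(0,\mu]$ and a strictly increasing convex $G:\mathbb R_+\to\mathbb R_+$ such that each journal $i$ is in use only when $W_t$ maximizes
\[
S_i(w)=(u_i-w)H(w)+r_iG(w).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a balanced plan $x$. I begin with two observations. First,
\begin{equation}\label{eq:rise}
\dot\ell_t<0\quad\text{whenever}\quad\dot W_t>0.
\end{equation}
Indeed, by \eqref{eq:W} some journal in use then has $u_i<W_t$. It is tight, so $\phi_i(t)\ge\phi_i(I)=h_Iu_i\ge0$. This forces $r_i>0$, and hence $\dot Q_t>0$.

Second, suppose $t\in(0,I)$ is a local extremum of $W$, with $w=W_t>0$. Then there is $r\in(0,\max_ir_i]$ such that
\begin{equation}\label{eq:bundle}
\psi(s)=h_s(w-W_s)+rg_s\quad\text{is maximized over $[0,I]$ at $s=t$.}
\end{equation}
To see this, note that every neighborhood of $t$ contains a set of positive measure on which $\dot W\ge0$, and one on which $\dot W\le0$. On the first some journal in use has payoff at most $W$, and on the second some journal in use has payoff at least $W$. There are finitely many journals and the scores are continuous, so there are journals $j$ and $k$, both tight at $t$, with $u_j\le w\le u_k$. Let $\psi$ be a convex combination of $\phi_j$ and $\phi_k$ whose average payoff is $w$. It has the stated form and is maximized at $t$. Moreover $rg_t=\psi(t)\ge\psi(I)=h_Iw>0$, so $r>0$.

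\emph{Step 1: $W$ has no valley.} If part (1) fails, there are $t_1<t_2<t_3$ with $W_{t_2}<\min\{W_{t_1},W_{t_3}\}$. Let $t$ be the last minimizer of $W$ on $[t_1,t_3]$, and let $w=W_t$. Then $w>0$, since $e^{-A}W$ is nonincreasing and $W_{t_3}>0$. Let $t'$ be the first date after $t$ at which $W$ returns to $w$, so that $W>w$ on $(t,t')$. Integrating by parts and using \eqref{eq:rise},
\[
\psi(t')-\psi(t)=r\int_t^{t'}\ell\,\dot W=-r\int_t^{t'}(W-w)\,\dot\ell>0.
\]
This contradicts \eqref{eq:bundle} and proves part (1). From now on the prior is optimistic.

\emph{Step 2: $W$ peaks at date zero.} Let $t$ be the first maximizer of $W$, and let $w=W_t$. If $t>0$, then $w>W_0\ge0$ and $t<I$, so \eqref{eq:bundle} applies. But
\[
\psi(t)-\psi(0)=r\int_0^t\ell\,\dot W-\mu(w-W_0)=(r\ell_0-\mu)(w-W_0)+r\int_0^t(w-W)\,\dot\ell.
\]
The first term on the right is nonpositive by optimism, and the second is negative by \eqref{eq:rise}. This is a contradiction. Hence $W$ is nonincreasing.

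\emph{Step 3: the prices.} For $w\ge0$ let $t(w)=\min\{t:W_t\le w\}$, and define
\[
H(w)=h_{t(w)},\qquad L(w)=\ell_{t(w)}=F'(M(w)),\qquad G(w)=\int_0^wL.
\]
The function $L$ is positive and nondecreasing, so $G$ is strictly increasing and convex. By Lemma \ref{lem:level}, $0<H\le\mu$. Since $t(W_s)=s$ whenever $\dot W_s<0$, substitution gives
\begin{equation}\label{eq:subs}
g_t=G(W_t)\qquad\text{and}\qquad-\int_0^Ih\,\dot W=\int_0^{W_0}H.
\end{equation}
For $w\le W_0$ we therefore have $S_i(w)=\phi_i(t(w))\le\Phi_i$. For $w\ge W_0$ we have $H=\mu$ and $L=F'(0)$, so $S_i$ is affine there with slope $r_iF'(0)-\mu\le0$. Thus $S_i\le\Phi_i$ everywhere.

\emph{Step 4: verification.} Take any plan $\tilde x$, with associated paths $\tilde W$ and $\tilde M$. The path $\tilde W$ need not be monotone. By \eqref{eq:W}, substitution and Fubini's theorem,
\begin{equation}\label{eq:dual}
\int_0^{\tilde W_0}H+\int_0^\infty L\tilde M=\sum_i\alpha_i\int_0^I\tilde x_i(t)S_i(\tilde W_t)\,dt\le\sum_i\alpha_i\Phi_i.
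\end{equation}
On the other hand, balance and \eqref{eq:subs} give
\begin{equation}\label{eq:tight}
\sum_i\alpha_i\Phi_i=\sum_i\alpha_i\int_0^Ix_i\phi_i=-\int_0^Ih\,\dot W+\int_0^Ig\,\dot Q=\int_0^{W_0}H+\int_0^\infty LM.
\end{equation}
Apply \eqref{eq:level} to both plans, noting that it holds with equality for $x$. Then use concavity of $F$, followed by \eqref{eq:dual} and \eqref{eq:tight}:
\[
V(\tilde x)-V(x)\le\mu(\tilde W_0-W_0)+\int_0^\infty L\,(\tilde M-M)\le\int_{W_0}^{\tilde W_0}\big(\mu-H(w)\big)\,dw\le0.
\]
The last inequality holds because $H\le\mu$ below $W_0$ and $H=\mu$ above it. So $x$ is optimal. Together with Lemma \ref{lem:foc} and Step 2, this proves part (2).

By \eqref{eq:tight}, the inequality in \eqref{eq:dual} is an equality when $\tilde x=x$. Hence $S_i(W_t)=\Phi_i=\max S_i$ whenever $i$ is in use. Part (3) now follows from the next lemma, which is proved in Appendix I.

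\begin{lemma}\label{lem:mono}
The function $H$ of Step 3 is nondecreasing.
\end{lemma}

\noindent This completes the proof.
\end{proof}

Under optimism, then, the researcher lowers a bar $w$ from $W_0$ to zero, and turns to each journal when the bar reaches one of its reservation values \eqref{eq:intro}. The rest of the environment enters only through $H$ and $G$. Luo's assortative ranking reappears as a comparison that can be made one pair at a time.

\begin{corollary}
In the setting of Theorem \ref{thm:index}(3), suppose $u_i\ge u_j$ and $r_i>r_j$. Then every maximizer of $S_i$ is at least as large as every maximizer of $S_j$, whatever the other journals are.
\end{corollary}

This holds because $S_i-S_j=(u_i-u_j)H+(r_i-r_j)G$ is strictly increasing.

\subsection{Finding the Reservation Values}

Theorem \ref{thm:index} builds $H$ and $G$ from an optimal plan, so it does not yet say how to find one. I now treat the reservation values themselves as the choice variables. They must be credible: the journals placed below $w$ have to deliver a continuation value of at least $w$. Equation \eqref{eq:W} suggests a linear condition which ensures this.

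\begin{definition}
A \underline{schedule} $\rho$ consists of a number $T\ge0$ and probability measures $\rho_1,\dots,\rho_I$ on $[0,T]$ such that, as measures on $[0,T]$,
\begin{equation}\label{eq:flux}
\sum_i\alpha_i(u_i-w)\,\rho_i(dw)\ \ge\ dw.
\end{equation}
Its value is
\[
P(\rho)=\int_0^TF\big(M^\rho(w)\big)\,dw,\qquad\text{where}\quad M^\rho(w)=\sum_i\lambda_i\,\rho_i\big((w,T]\big).
\]
Its \underline{index rule} draws $z_i\sim\rho_i$ independently and submits in decreasing order of $z_i$, breaking ties uniformly at random.
\end{definition}

For fixed $T$, maximizing $P$ is a concave program with linear constraints. Let $P^*$ be the maximum over all schedules.\footnote{It is attained. Constraint \eqref{eq:flux} forces $T\le\bar u$ and survives weak limits, along which $M^\rho$ converges almost everywhere.} Appendix I shows that every schedule can be carried out.

\begin{lemma}\label{lem:implement}
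For every schedule $\rho$ there is a plan $x$ with $V(x)\ge P(\rho)$ and the following property. If dates $t_i$ are drawn independently with densities $x_i$, and journals are sorted by increasing date, the resulting order is distributed as under the index rule of $\rho$.
\end{lemma}

\begin{theorem}[Reduction to Concave Programming]\label{thm:concave}
For any prior,
\[
P^*\le V^*\le(2-\theta)P^*.
\]
If the prior is optimistic, then $V^*=P^*$, and in every optimal schedule $\rho_i$ is concentrated on the maximizers of $S_i$.
\end{theorem}

\begin{proof}
The first inequality is Lemma \ref{lem:implement}. For the second, take any plan $x$, and let $T=\max_tW_t$. Let $\rho_i$ be the distribution of $W_t$ when $t$ has density $x_i$. Then $M^\rho=M$, and by \eqref{eq:W} and substitution,
\[
\sum_i\alpha_i(u_i-w)\,\rho_i(dw)=\one_{[0,W_0]}\,dw.
\]
So \eqref{eq:flux} fails only on $(W_0,T]$, where the rise of $W$ cancels its fall. I isolate the submissions responsible for the rise, move some of them, and pay for the rest by lowering all reservation values.

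Let $R_t=\max_{s\le t}W_s$ and $d_t=\sum_ix_i\alpha_i(W_t-u_i)^+$. Whenever $\dot R>0$ we have $R=W$ and $\dot R=\dot W\le d$. Let $\sigma_i$ be the image under $W$ of the measure $x_i\one\{u_i<W\}(\dot R/d)\,dt$, with $0/0=0$. Then $0\le\sigma_i\le\rho_i$, the measure $\sigma_i$ is concentrated on $(u_i,T]$, and
\begin{equation}\label{eq:sigma}
\sum_i\alpha_i(w-u_i)\,\sigma_i(dw)=\one_{(W_0,T]}\,dw.
\end{equation}
Form $\rho_i'$ from $\rho_i$ by moving the mass $\theta\sigma_i$ down to the point $u_i$, and let $M'=M^{\rho'}\le M$. Since $\theta\lambda_iF'(0)\le\mu\alpha_i$, equation \eqref{eq:sigma} gives
\[
\int_0^T\big[F(M)-F(M')\big]\le F'(0)\,\theta\sum_i\lambda_i\int(w-u_i)\,\sigma_i(dw)\le\mu(T-W_0).
\]
By \eqref{eq:level}, $V(x)\le\int_0^TF(M)-\mu(T-W_0)$. Hence $\int_0^TF(M')\ge V(x)$. Moreover,
\[
\sum_i\alpha_i(u_i-w)\,\rho_i'(dw)=\big(\one_{[0,W_0]}+\theta\one_{(W_0,T]}\big)\,dw
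\]
and, because $\rho_i'\ge(1-\theta)\sigma_i$ and $u_i\ge0$,
\[
\sum_i\alpha_i\,w\,\rho_i'(dw)\ge(1-\theta)\one_{(W_0,T]}\,dw.
\]
Let $c=1/(2-\theta)$, so that $\theta+(1-c)(1-\theta)=c$. Adding $1-c$ times the second display to the first yields
\[
\sum_i\alpha_i(u_i-cw)\,\rho_i'(dw)\ge c\,dw\quad\text{on }[0,T].
\]
This says that the images of the $\rho_i'$ under $w\mapsto cw$ form a schedule on $[0,cT]$. Its value is $c\int_0^TF(M')\ge cV(x)$, which proves the second inequality.

Finally, let the prior be optimistic, and take an optimal plan with its functions $H$, $L$ and $S_i$. For any schedule $\rho$, constraint \eqref{eq:flux} and $H\ge0$ give $\int_0^TH+\int LM^\rho\le\sum_i\alpha_i\int S_i\,d\rho_i$. Using this in place of \eqref{eq:dual} in Step 4 above,
\[
P(\rho)-V^*\le-\sum_i\alpha_i\int(\Phi_i-S_i)\,d\rho_i.
\]
If $\rho$ is optimal the left side is zero, so $S_i=\Phi_i$ almost surely under $\rho_i$.
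\end{proof}

Neither the optimism threshold nor the worst-case factor of two can be improved. Also, the program can be solved efficiently. Both propositions are proved in Appendix II.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\xi\equiv1$. For every $\theta\in(0,1)$ there is an environment with degree of optimism $\theta$ in which $P^*<V^*$. The supremum of $V^*/P^*$ over all environments with $\bar u>0$ is $2$.
\end{proposition}

\begin{proposition}[Computation]\label{prop:compute}
Suppose the data are rational and $\xi$ has finite support. A schedule with $P(\rho)\ge(1-\epsilon)P^*$ can be computed in time polynomial in the input length and $1/\epsilon$.
\end{proposition}

\subsection{Indivisibility}

Now return to the original problem, in which each journal sees the paper once. Let $\U(\rho)$ be the expected payoff of the index rule of $\rho$. Sampling reservation values makes the list fluctuate around the divisible plan. However, survival probabilities are convex in cumulative hazards, so the fluctuations do no harm on average. The main loss is that a journal can no longer accept a paper which its own referees have repaired.

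\begin{theorem}[Near-Optimality of the Index]\label{thm:round}
If the prior is optimistic and $\rho$ is an optimal schedule, then
\[
\U(\rho)\ge(1-\delta)^3\,\U^*.
\]
More generally, for any prior and any schedule with $P(\rho)\ge(1-\epsilon)P^*$, where $\epsilon\in[0,1]$,
\[
\U(\rho)\ge(1-\delta)^2\Big(\frac{1-\epsilon}{2-\theta}-\frac\delta\theta\Big)\U^*
\qquad\text{and}\qquad
\U(\rho)\ge(1-\delta)^2\,\frac{1-\epsilon}{2-\theta}\,\U^*-\delta\bar u.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: from orders to plans.} View an order $\tau$ as the plan which spends $[k-1,k]$ at its $k$th journal. Then $W_k$ is the value of a high paper after $k$ rejections in the original problem, so
\[
\U(\tau)=\mu W_0+\sum_kW_k\big[F(Q_k)-F(Q_{k-1})\big].
\]
On $[k-1,k]$ we have $W_t\ge e^{A_t-A_k}W_k\ge(1-\delta)W_k$. By \eqref{eq:V}, $V^*\ge(1-\delta)\U^*$.

\emph{Step 2: from plans to orders.} Let $x$ and the dates $t_k$ be as in Lemma \ref{lem:implement}. Consider a low paper with fixability $\xi$. The probability that it is repaired by $i$ and accepted by $j\ne i$ is
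\[
\iint_{s<t}x_i(s)x_j(t)\,(1-e^{-\xi\lambda_i})(1-e^{-\alpha_j})\prod_{k\ne i,j}\E\Big[e^{-\xi\lambda_k\one\{t_k<s\}-\alpha_k\one\{s<t_k<t\}}\Big]\,ds\,dt,
\]
where the expectations are over the dates. By Jensen's inequality the product is at least $e^{-\xi Q_s+A_s-A_t}$. Since $1-e^{-y}\ge ye^{-y/2}$ for $y\ge0$, the probability is at least
\[
(1-\delta)\iint_{s<t}x_i(s)x_j(t)\,\xi\lambda_i\,\alpha_j\,e^{-\xi Q_s+A_s-A_t}\,ds\,dt.
\]
In the same way, a paper that starts high is accepted by $j$ with probability at least $(1-\delta)\int x_j\alpha_je^{-A}$. Multiply by $u_j$, sum, and average over the paper's type, recalling that $\ell_s=(1-\mu)\E[\xi e^{-\xi Q_s}]$. By \eqref{eq:h} and \eqref{eq:V}, this recovers every term of $V(x)$ except those with $i=j$. Hence $\U(\rho)\ge(1-\delta)(V(x)-D)$, where
\[
D=\sum_iu_i\int_0^Ix_i(s)\lambda_i\ell_s\Big(\int_s^Ix_i(t)\alpha_ie^{A_s-A_t}\,dt\Big)ds.
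\]

\emph{Step 3: bounding $D$.} Because $A_t-A_s\ge\alpha_i\int_s^tx_i$, the inner integral is at most $a_i\le\delta$. Let $\Lambda(y)=\sum_{i:u_i>y}\lambda_i$. As in the proof of Lemma \ref{lem:level}, concavity of $F$ gives $\sum_{i:u_i>y}\int x_i\lambda_i\ell\le F(\Lambda(y))-\mu$. Integrating over $y$,
\[
D\le\delta J,\qquad\text{where}\quad J=\int_0^{\bar u}\big[F(\Lambda(y))-\mu\big]\,dy\le\bar u.
\]
I claim that also $J\le V^*/\theta$. Consider the plan which exhausts the journals one at a time in decreasing order of payoff. Along it, let $Y_t=F(Q_t)-h_t$ be the probability of publication by date $t$, so that $\dot Y=\dot Ah$. Put $Z=Y-\theta(F(Q)-\mu)$, and note that $Z_0=0$. Whenever $Z<0$ we have $Y<F(Q)-\mu$, that is, $h>\mu$. Then $\dot Z=\dot Ah-\theta\ell\dot Q\ge0$ by the definition of $\theta$. Hence $Z\ge0$ throughout. This plan therefore yields a payoff above $y$ with probability at least $\theta[F(\Lambda(y))-\mu]$, and so $V^*\ge\theta J$.

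By Lemma \ref{lem:implement} and Theorem \ref{thm:concave}, $V(x)\ge(1-\epsilon)V^*/(2-\theta)$. Therefore
\[
\U(\rho)\ge(1-\delta)\Big(\frac{1-\epsilon}{2-\theta}\,V^*-\delta\min\Big\{\frac{V^*}\theta,\ \bar u\Big\}\Big).
\]
Step 1 now gives both general bounds, the first being trivial when its bracket is negative. Setting $\theta=1$ and $\epsilon=0$ gives $(1-\delta)^3$.
\end{proof}

The theorem also applies under Luo's form of the prior condition, imposed at the initial belief alone. If $\mu\ge q_i/(a_i+q_i)$ for all $i$, then $\theta\ge1-\delta$, because $\alpha_i\ge a_i$ and $q_i\ge(1-\delta)\lambda_i$. An optimal schedule then earns at least $(1-4\delta)\U^*$.

Could a better rule remove the loss? With an optimistic prior, Proposition \ref{prop:compute} and Theorem \ref{thm:round} secure an expected fraction $1-4\delta$ in time polynomial in the input length and $1/\delta$. The next result limits how far this can be improved.

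\begin{theorem}[Hardness]\label{thm:hard}
Fix $\bar\delta>0$, and consider environments with $\xi\equiv1$, an optimistic prior, payoffs in $\{0,1\}$ and $\delta\le\bar\delta$. Finding an order with $\U(\tau)\ge(1-\delta^4)\U^*$ is strongly NP-hard. In particular, so is finding an optimal order.
\end{theorem}

The proof, in Appendix III, uses the two kinds of journal from Example \ref{ex}. In the middle of the list, the researcher would like the same amount of practice between each target and the next. When practice journals come in different sizes, arranging this is a partition problem.

\section{Conclusion}\label{sec:conclusion}

I studied costless sequential search in which a failure both reveals and improves a hidden quality. With an optimistic prior, the divisible problem is solved exactly by reservation values, however the characteristics of the journals are related. The same values solve the indivisible problem up to a factor $(1-\delta)^3$, while exact optimization is strongly NP-hard.

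The results refine the advice to start at the top and work down. In the divisible problem with an optimistic prior, the quantity which should decline is the value of the remaining list to a good paper. The payoff of the current journal may rise and fall many times along the way, since a journal with useful referees can have a reservation value well above its payoff.

Several questions remain open. For pessimistic priors I have a necessary condition, a single-peaked shape and a factor-two bound, but no exact solution. The guarantee for indivisible submissions is weak when some probabilities are close to one, and the best attainable power of $\delta$ is not known. Finally, submission costs make the benefit of feedback depend on more than the continuation value of a good paper, so they appear to need a different change of variables.

\appendix
\section*{Appendix}

\subsection*{I: Computational Lemmas.}

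\subsubsection*{PROOF OF LEMMA \ref{lem:foc}.}
\begin{proof}
Formulas \eqref{eq:h}--\eqref{eq:V} make sense for any bounded nonnegative $x$, and $V$ is unchanged by a reparametrization of time. Let $x$ be optimal, fix $i$, and let $p$ be a bounded probability density on $[0,I]$. Put $v=p-x_i$, and replace $x_i$ by $x_i+\epsilon v$ for small $\epsilon>0$. Every journal still receives one unit of time, and the total intensity is at least $1-\epsilon$. A change of clock therefore turns the result into a plan. So the derivative of $V$ in $\epsilon$ at zero is nonpositive.

Write $\partial$ for this derivative. From the definition of $Q$ and the linear equation \eqref{eq:W},
\[
\partial Q_t=\lambda_i\int_0^tv_s\,ds,\qquad\partial W_t=\int_t^Ie^{A_t-A_s}\alpha_i(u_i-W_s)v_s\,ds.
\]
Differentiate the last expression in \eqref{eq:V}, and integrate the term involving $\partial W$ by parts:
\[
\partial V=-\int_0^I\ell\,\partial Q\,\dot W+\Big(\mu\,\partial W_0+\int_0^I\partial W\,\ell\,\dot Q\Big).
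\]
By Fubini's theorem the first term is $\lambda_i\int gv$. By Fubini's theorem and \eqref{eq:h}, the bracket is $\alpha_i\int h(u_i-W)v$. Thus $\int\phi_i\,p\le\int\phi_i\,x_i$ for every $p$. Concentrating $p$ near a maximizer of the continuous function $\phi_i$ gives $\int\phi_ix_i=\Phi_i$, which is balance.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:mono}.}
\begin{proof}
I first show that if $i$ is tight at $s$ and $u_i>W_s$, then $r_i\ell_s\le h_s$. Suppose not. By optimism $r_i\ell_0\le h_0$, so there is a last date $t<s$ at which $(r_i\ell-h)(u_i-W)=0$. Both factors are positive on $(t,s]$. The function
\[
k=\phi_i+(r_i\ell-h)(u_i-W)=r_i\big[g+\ell(u_i-W)\big]
\]
has derivative $r_i\dot\ell\,(u_i-W)\le0$ there. So $\phi_i(t)=k_t\ge k_s>\phi_i(s)$, contradicting tightness at $s$.

Now consider a date at which $W_t\notin\{u_1,\dots,u_I\}$. Since $\dot W\le0$, some journal in use has $u_i>W_t$. It is tight, so
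\[
0=\dot\phi_i=(u_i-W)\dot h+(r_i\ell-h)\dot W.
\]
The last term is nonnegative by the first paragraph, and hence $\dot h\le0$.

The remaining dates form finitely many closed intervals $[t_1,t_2]$, each a level set of $W$. On each, $g$ is constant. I claim that $h_{t_2}\le h_{t_1}$. If $t_1=0$, this follows from $h\le\mu$. Otherwise, just before $t_1$ some journal in use has $u_i\ge W_t>W_{t_1}$. By finiteness and continuity one such journal is tight at $t_1$, and $\phi_i(t_2)\le\phi_i(t_1)$ gives the claim. No date $t(w)$ lies in the interior of one of these intervals. Hence $h_{t(w)}\le h_{t(w')}$ whenever $w<w'$.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:implement}.}
\begin{proof}
The measure $\bar\rho=\sum_i\rho_i$ has mass $I$, and by \eqref{eq:flux} its support is $[0,T]$. Its decreasing quantile function $z:[0,I]\to[0,T]$ is therefore continuous, has $z(0)=T$ and $z(I)=0$, and carries Lebesgue measure to $\bar\rho$. Define the plan
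\[
x_i(t)=\frac{d\rho_i}{d\bar\rho}\big(z(t)\big).
\]
If $t_i$ has density $x_i$, then $z(t_i)$ has law $\rho_i$. On any interval where $z$ is constant, each $x_i$ is constant, so ties are broken uniformly. This gives the distributional claim.

Let $f(t)=\sum_ix_i(t)\alpha_i(u_i-z(t))$. By \eqref{eq:flux}, $f\ge0$ almost everywhere. For $s<t$, the set of dates with $z(t)<z<z(s)$ lies inside $[s,t]$, so \eqref{eq:flux} also gives $\int_s^tf\ge z(s)-z(t)$. Thus $z$ is Lipschitz and $-\dot z\le f$. By \eqref{eq:W},
\[
\frac d{dt}\Big[e^{-A}(W-z)\Big]=-e^{-A}(f+\dot z)\le0.
\]
Since $W_I=z(I)=0$, it follows that $W\ge z$. The set $\{z>w\}$ is an initial interval on which the feedback collected is $M^\rho(w)$. Therefore
\[
V(x)\ge\mu T+\int_0^Iz\,\ell\,\dot Q\,dt=\mu T+\int_0^T\big[F(M^\rho(w))-\mu\big]\,dw=P(\rho).\qedhere
\]
\end{proof}

\subsection*{II: Proofs of Propositions \ref{prop:sharp} and \ref{prop:compute}.}

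\subsubsection*{PROOF OF PROPOSITION \ref{prop:sharp}.}
\begin{proof}
Let journal 1 have $(u_1,\alpha_1,\lambda_1)=(1/\epsilon,\epsilon,0)$, and let all other journals have payoff zero. For a schedule, put $p_i(w)=\rho_i((w,T])$. Integrating \eqref{eq:flux} over $[0,T]$ gives $\int_0^T\big(1+\sum_{i>1}\alpha_ip_i(w)\big)\,dw\le1$. Hence
\[
P^*\le C:=\max_{p\in[0,1]^{I-1}}\frac{F\big(\sum_{i>1}\lambda_ip_i\big)}{1+\sum_{i>1}\alpha_ip_i},
\]
and $C$ does not depend on $\epsilon$. Suppose the other journals can bring $h_t$ to a level $\bar h$. Using all of journal 1 at that moment gives $V^*\ge\bar h(1-e^{-\epsilon})/\epsilon$, which tends to $\bar h$ as $\epsilon\to0$.

For the first claim, take one other journal, with $r_2F'(0)=\mu/\theta$, and use it on $[0,1]$. Then $h$ initially increases, so $\bar h=\max_{[0,1]}h>h_0$. For every $p\in[0,1]$,
\[
F(\lambda_2p)=h_p+\alpha_2\int_0^ph<(1+\alpha_2p)\,\bar h.
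\]
Thus $C<\bar h$, and $P^*<V^*$ for small $\epsilon$.

For the second claim, let $\mu=\eta^2$, $(\alpha_2,\lambda_2)=(k,\eta k)$ and $(\alpha_3,\lambda_3)=(1/k,\eta)$. Since $F(Q)\le\mu+Q$, we have $C\le\eta+\eta^2$. Use journal 2 and then journal 3. By \eqref{eq:h}, as $\eta\to0$,
\[
h_2/\eta\to e^{-1/k}(1-e^{-k})+k(1-e^{-1/k}).
\]
This tends to $2$ as $k\to\infty$. Theorem \ref{thm:concave} gives the matching upper bound.
\end{proof}

\subsubsection*{PROOF OF PROPOSITION \ref{prop:compute}.}
\begin{proof}
Assume $u_1=\bar u>0$ and $\epsilon\le1/8$. One schedule has $T=a_1\bar u$, gives $\rho_1$ the density $1/(\alpha_1(\bar u-w))$, and puts all other journals at zero. So $P^*\ge\eta:=\mu a_1\bar u$. Let $w_k=\eta((1+\epsilon)^k-1)$ and $\Delta_k=w_k-w_{k-1}$. There are polynomially many $K\ge1$ with $w_K\le\bar u$. For each, maximize
\[
\sum_{k=1}^K\Delta_k\,F\Big(\sum_i\lambda_i\sum_{j>k}p_{ij}\Big)
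\]
over $p\in\mathbb R_+^{I\times K}$, subject to $\sum_kp_{ik}\le1$ for all $i$ and $\sum_i\alpha_i(u_i-w_k)p_{ik}\ge\Delta_k$ for all $k$. Given a feasible $p$, spread mass $p_{ik}$ uniformly on $(w_{k-1},w_k]$ and put the remainder at zero. This is a schedule with $T=w_K$, and its value is at least the objective.

Conversely, let $\rho$ be an optimal schedule. It has $T\ge P^*\ge\eta\ge w_2$, so there is $K\ge1$ with $w_{K+1}\le T<w_{K+2}$. Set $p_{ik}=\rho_i((w_k,w_{k+1}])$ for $k<K$, and $p_{iK}=\rho_i((w_K,T])$. By \eqref{eq:flux},
\[
\sum_i\alpha_i(u_i-w_k)p_{ik}\ge\Delta_{k+1}=(1+\epsilon)\Delta_k.
\]
Since $F(M^\rho)$ is nonincreasing, the objective is at least
\[
\sum_{k<K}\Delta_kF\big(M^\rho(w_{k+1})\big)\ge(1+\epsilon)^{-2}\int_{w_2}^{w_{K+1}}F(M^\rho).
\]
The part of $P(\rho)$ below $w_2$ is at most $3\epsilon\eta$. The part above $w_{K+1}$ is at most $\epsilon(w_{K+1}+\eta)F(M^\rho(w_{K+1}))\le2\epsilon P^*$. So the objective is at least $(1-7\epsilon)P^*$.

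This $p$ remains feasible when each coefficient $\alpha_i(u_i-w_k)$ is rounded down to a rational within $\epsilon\Delta_1/I$, and rounding down only shrinks the feasible set. What remains is to maximize a concave Lipschitz function, computable to any precision, over a rational polytope. The ellipsoid method does this to additive accuracy $\epsilon\eta$ in polynomial time \citep{gls}. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection*{III: Proof of Theorem \ref{thm:hard}.}

\begin{proof}
An instance of \textsc{3-Partition} consists of integers $n_1,\dots,n_{3m}\in(B/4,B/2)$ with sum $mB$. It asks whether they can be split into $m$ groups that each sum to the integer $B$. This is NP-complete even when $B$ is bounded by a polynomial in $m$ \citep{garey}.

\emph{The environment.} Let $K=\max\{m+1,\,10^4B^2,\,\lceil1/\bar\delta\rceil\}$, and put
\[
b=\frac1K,\quad\beta=1-b,\quad y^*=\beta^K,\quad\chi(y)=\log\frac{1-\beta y}{1-y},\quad s^*=\chi(y^*),\quad\mu=b^6.
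\]
Then $1/4\le y^*\le1/e$. Since $s^*=\log\big(1+by^*/(1-y^*)\big)$, we have $b/4\le s^*\le b$. There are $N=2K+m+1\le3K$ targets with $(u,a,q)=(1,b,0)$. For each $j\le3m$ there is a practice journal $(0,a_j,\mu a_j)$, where $a_j$ is a positive multiple of $\mu$ within $\mu$ of $a_j^*=1-e^{-s^*n_j/B}$. As in Example \ref{ex}, the prior is optimistic. Also $\delta=b$, and all data are rationals with polynomially bounded numerators and denominators.

Let $\mu y$ be the probability that the paper is high and unpublished. A target earns $\mu by$ and replaces $y$ by $\beta y$. Practice journal $j$ replaces $y$ by $(1-a_j)y+a_jl$, where $l$ is the probability that the paper is still low. As $\sum_ja_j\le mb+3m\mu\le1$, we have $l\ge1-2\mu$. Define the \emph{ideal payoff} of an order by setting $l=1$ and $a_j=a_j^*$ in this recursion and dividing total earnings by $\mu$. The first change moves each $y$ by at most $2\mu$, and the second by at most $3m\mu$. Since $bN\le3$, the ideal payoff is within $15m\mu\le b^4$ of $\U(\tau)/\mu$.

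\emph{An upper bound on the ideal payoff.} Fix an order. In the ideal recursion, let $y_k$ be the value of $y$ just before the $k$th target. Let $s_k$ be the sum of $s^*n_j/B$ over the practice journals between targets $k$ and $k+1$. Then $y_1=1$, the ideal payoff is $b\sum_ky_k$, and
\begin{equation}\label{eq:gap}
s_k=\log(1-\beta y_k)-\log(1-y_{k+1}),\qquad\beta y_k\le y_{k+1}<1,\qquad\sum_{k<N}s_k\le ms^*.
\end{equation}
Let $\bar y$ be the path generated by $s_k=s^*$ for $K<k\le K+m$ and $s_k=0$ otherwise. Explicitly,
\[
\bar y_k=\begin{cases}\beta^{k-1}&k\le K,\\ y^*&K<k\le K+m+1,\\ \beta^{\,k-K-m-1}y^*&k>K+m+1.\end{cases}
\]
Its payoff $\bar U=b\sum_k\bar y_k\le3$ is attained by some order if a partition exists.

Let $\nu=(1-y^*)(1-\beta y^*)>1/3$ and $f(y)=by-\nu\chi(y)$. On $[0,1)$,
\[
\chi'(y)=\frac b{(1-y)(1-\beta y)},\qquad\chi''(y)=\frac1{(1-y)^2}-\frac{\beta^2}{(1-\beta y)^2}\ge b.
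\]
So $f$ is concave, $f'(y^*)=0$, and $f(y)\le f(y^*)-\frac b6(y-y^*)^2$. By \eqref{eq:gap}, the ideal payoff is at most
\[
\mathcal L(y)=b\sum_ky_k+\nu\Big(ms^*-\sum_{k<N}s_k\Big)=\text{constant}+\sum_{k=2}^Nf(y_k)+\nu\log(1-\beta y_N),
\]
and $\mathcal L(\bar y)=\bar U$.

For $2\le k\le K$ we have $y_k\ge\bar y_k\ge y^*$, so $f(y_k)\le f(\bar y_k)$. For the last $K$ indices we have $f'(\bar y_k)\ge0$ and $y_k-\bar y_k\le\beta^{k-N}(y_N-\bar y_N)$. By concavity, these $K$ terms and the final logarithm together exceed their value at $\bar y$ by at most $\beta^{-K}\Gamma'(y^*)(y_N-\bar y_N)$, where
\[
\Gamma(y)=\sum_{j=1}^Kf(\beta^jy)+\nu\log(1-\beta^{K+1}y)=\beta(1-y^*)\,y+\nu\log(1-\beta y).
\]
The second equality holds because the logarithms telescope. The definition of $\nu$ gives $\Gamma'(y^*)=0$. Hence the ideal payoff is at most
\[
\bar U-\frac b6\sum_{k=K+1}^{K+m+1}(y_k-y^*)^2.
\]

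\emph{The gap.} If no partition exists, then some $k$ with $K<k\le K+m$ has $|s_k-s^*|\ge s^*/B\ge b/(4B)$. Let $d=\max\{|y_k-y^*|,|y_{k+1}-y^*|\}$. If $d\le1/8$, then $y_k$ and $y_{k+1}$ are below $1/2$, and \eqref{eq:gap} gives $|s_k-s^*|\le4d$. So in every case $d\ge b/(16B)$. The ideal payoff is then at most $\bar U-b^3/(1536B^2)\le\bar U-6b^4$, and every order has $\U(\tau)/\mu\le\bar U-5b^4$.

If a partition exists, then $\U^*/\mu\ge\bar U-b^4$. Any order with $\U(\tau)\ge(1-\delta^4)\U^*$ then has $\U(\tau)/\mu\ge\bar U-4b^4$. Both $\bar U$ and the payoff of a given order can be computed exactly in polynomial time. Such an order therefore decides \textsc{3-Partition}.
\end{proof}

\end{document}
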